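\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\et{\textit{et al.}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Fast Can CSMA/CA Approach Capacity?\\ The Exact Order in Finite Time and Space for Idealized Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over an infinite time horizon, CSMA/CA with suitable back-off rates comes arbitrarily close to the throughput of centralized scheduling. We determine how close it can come within time $t$ on a line of $k$ hops with spatial reuse. The model is the idealized one: timers are exponential, there are no collisions, and the MAC process has fixed rates, starts in steady state and ignores the buffers. For any fixed contention range and violation probability, the smallest throughput gap over all back-off rates is of exact order $\min\{1,(k/t)^{1/4},(k^2/t)^{1/3}\}$, uniformly in $k$ and $t$. The converse holds for every stationary reversible protocol that switches one link at a time and ends transmissions no faster than CSMA/CA. For constant-rate traffic at load $1-\delta$ with $\delta$ small, the best probabilistic end-to-end delay bound is consequently of order $k\delta^{-2}\min\{k,1/\delta\}$. Without reversibility, the optimal gap for the same transmission times is of order $\min\{1,(k/t)^{1/2}\}$, and a local protocol attains it.
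\end{abstract}

\section{Introduction}
Much of the theoretical case for random access rests on limits. When the number of nodes grows, CSMA networks attain the capacity scaling of centralized schemes in the model of Gupta and Kumar~\cite{GK} (Chau \et~\cite{Chau}). When time grows, CSMA supports every rate vector in the interior of the capacity region (Jiang and Walrand~\cite{JW}). For line networks, van de Ven \et~\cite{Ven} gave explicit back-off rates with which all links approach the optimal common throughput. Seen through these limits, dispensing with a scheduler costs nothing.

Ciucu \et~\cite{Source} argued that such limits hide the queueing at relay nodes, and asked for the capacity of a multi-hop flow in \textit{finite time and space}. They expressed the delivered data as a $(\min,+)$ convolution of the links' impulse-responses, which under CSMA/CA are all modulated by one Markov process. Their bounds apply to given back-off rates and are expressed through eigenvalues of matrices indexed by all network states. They found that the lower bounds deteriorate with the number of hops, and called for better ways to handle the correlations.

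A capacity result requires an optimization over the protocol's parameters, with a matching converse. The difficulty is that the back-off rates which raise the long-run throughput also lengthen the correlations, in both time and space. This paper solves the optimization up to constant factors in the gap. We use the model of~\cite{Source}: a line of $k$ links, any $r\geq2$ consecutive ones contending, with a stationary, collision-free MAC process that ignores the buffers. We assume $k>r$, and constants may depend on $r$ and on the violation probability. The limiting capacity is $1/r$. There are three contributions:
\begin{enumerate}
\item[C1.] With the best fixed back-off rates, the throughput of CSMA/CA over $[0,t]$ is
\[
\frac1r-\Theta\left(\min\left\{1,\Big(\frac kt\Big)^{1/4},\Big(\frac{k^2}{t}\Big)^{1/3}\right\}\right)
\]
for all $k>r$ and $t>0$. The fourth root governs the range $k\leq t\leq k^5$, and the cube root takes over afterwards.

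\item[C2.] The cause is reversibility. No stationary reversible protocol that switches one link at a time, and ends transmissions no faster than CSMA/CA, improves this order, even with global coordination. The optimal gap over all non-preemptive protocols with the same transmission times is of order $\min\{1,\sqrt{k/t}\}$.

\item[C3.] For small $\delta$, optimally tuned CSMA/CA needs time $\Theta(k\delta^{-3}\min\{k,1/\delta\})$ to match a direct link of rate $(1-\delta)/r$. For constant-rate traffic at load $1-\delta$, its best probabilistic end-to-end (e2e) delay bound is $\Theta(k\delta^{-2}\min\{k,1/\delta\})$.
\end{enumerate}

The closest earlier results concern delay for single-hop traffic. Bouman \et~\cite{Bouman} used bottleneck ratios to prove heavy-traffic lower bounds for fixed back-off rates on partite graphs, including lines, and Zocca \et~\cite{Zocca} studied grids. Jiang \et~\cite{JLNSW} proved upper bounds on a fraction of the capacity region. Lotfinezhad and Marbach~\cite{LM} obtained an $O(\delta^{-3})$ delay for a periodically reset variant of CSMA on the torus, by a mean-field analysis. For multi-hop flows, the fluctuations of independent servers in series go back to Glynn and Whitt~\cite{GW}, network calculus gives e2e bounds for given service processes~\cite{CBL,Bouillard}, and Jones and Modiano~\cite{JM} recently treated deadlines under deterministic schedules. We know of no earlier bounds for CSMA/CA that match jointly in the number of hops and the distance to capacity.

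Technically, the converse rests on an anti-concentration estimate for reversible processes, which needs no information on the back-off rates. Achievability replaces the H\"older and Boole inequalities of~\cite{Source} by operator norms and chaining, and compares CSMA/CA locally with an exclusion process.

Section~\ref{sec:model} gives the model and the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its upper and lower bounds. Section~\ref{sec:price} treats non-reversible protocols, Section~\ref{sec:app} gives the applications, and Section~\ref{sec:concl} concludes.

\section{On the Limitations of Throughput Optimality}\label{sec:model}

\subsection{The Model}
A flow crosses the links $1,\dots,k$ in this order. Links $i$ and $j$ contend if $0<|i-j|<r$, where $r\geq2$ and $k>r$. Let $\sigma_i(t)\in\{0,1\}$ indicate that link $i$ holds the channel. Contending links never hold it together. An active link forwards data as a fluid at unit rate, and any service that it cannot use is lost. Buffers are unlimited and the relays are initially empty. As in~\cite{Source}, the impulse-responses are $S_i(s,t)=\int_s^t\sigma_i(u)\,du$, and the e2e impulse-response is
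\begin{equation}\label{eq:conv}
S(s,t)=S_1*\dots*S_k(s,t)=\min_{s=u_0\leq\dots\leq u_k=t}\sum_{i=1}^kS_i(u_{i-1},u_i)=\min_\gamma\int_s^t\sigma_{\gamma(u)}(u)\,du~.
\end{equation}
The last minimum is over \textit{paths}, i.e., nondecreasing maps $\gamma:[s,t]\to\{1,\dots,k\}$. A saturated source delivers $D(t)=S(0,t)$. The least served of $r$ consecutive links gets at most a fraction $1/r$ of any interval, so $S(s,t)\leq(t-s)/r$.

Under \textit{CSMA/CA}~\cite{Durvy,Source}, an inactive link $i$ with no active contender activates at rate $\nu_i>0$. An active link deactivates at rate one, which fixes the time unit. The process starts in its stationary law, which is proportional to $\prod_i\nu_i^{\sigma_i}$ on feasible states.

More generally, a protocol is \textit{reversible} if $\sigma(t)$ is a function of a stationary, reversible, finite-state Markov process $X(t)$ such that
\begin{itemize}
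\item each transition changes at most one $\sigma_i$, and
\item in each state, the transitions that switch off a given link have total rate at most one.
\end{itemize}
This class contains CSMA/CA. It also allows longer transmissions, auxiliary states, and activation rates that depend on the whole network.

For such a process let $L$ be the generator and $\pi$ the stationary law. Expectations, inner products and norms of functions of the state refer to $\pi$. The Dirichlet form is
\[
\cE(\phi)=-\langle L\phi,\phi\rangle=\sum_{\{x,y\}}\pi(x)L(x,y)\,|\phi(x)-\phi(y)|^2~.
\]
For a function of $\sigma$, let $\nabla_i\phi(\sigma)$ be $\phi(\sigma)$ minus its value after setting $\sigma_i=0$. Under CSMA/CA,
\begin{equation}\label{eq:dir}
\cE(\phi)=\sum_i\E|\nabla_i\phi|^2~.
\end{equation}

\subsection{Capacity in Finite Time and Space}
Fix a violation probability $\eps\in(0,1)$. The capacity of a class of protocols is
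\[
\lambda(k,t)=\sup\big\{\lambda:\ \P(D(t)<\lambda t)\leq\eps\text{ for some protocol in the class}\big\}~.
\]
The protocol may be tuned to $k$ and $t$. We write $\lambda_{\rm csma}$ and $\lambda_{\rm rev}$ for the two classes above. Throughout, $c$ and $C$ are positive constants that depend only on $r$ and on the probability level in the statement at hand. The symbol $\asymp$ means equality up to such constants.

\begin{theorem}({\sc Capacity in Finite Time and Space})\label{th:main}
For all $k>r$ and $t>0$,
\[
\frac1r-\lambda_{\rm csma}(k,t)\ \asymp\ \frac1r-\lambda_{\rm rev}(k,t)\ \asymp\ \min\left\{1,\Big(\frac kt\Big)^{1/4},\Big(\frac{k^2}{t}\Big)^{1/3}\right\}~.
\]
\end{theorem}

The proof is completed in Section~\ref{sec:finish}. The following heuristic explains the exponents. To come within $\delta$ of capacity, the active links must be spaced exactly $r$ apart, except at defects of density $O(\delta)$. The pattern at a link changes only when a defect passes. Under a reversible protocol the defects diffuse, so the pattern persists for a time $\tau\approx\delta^{-2}$, or $\tau\approx k/\delta$ when $k<1/\delta$. A path in Eq.~(\ref{eq:conv}) spends time $t/k$ per hop and exploits a fluctuation of size $\sqrt{\tau t/k}$ at each. The total $\sqrt{k\tau t}$ falls below $\delta t$ at the time scale
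\begin{equation}\label{eq:T}
T(k,\delta):=k\,\delta^{-3}\min\{k,1/\delta\}~.
\end{equation}

\section{An Upper Bound for Reversible Protocols}\label{sec:upper}

\subsection{Localizing the Loss}
We start with sample-path facts that hold for any protocol. Let $K=\lfloor(k-1)/r\rfloor$, so that $K\geq k/(2r)$, and let $j_a=1+ar$. For $1\leq a\leq K$, \textit{segment} $a$ consists of the links $j_{a-1},\dots,j_a$. Its \textit{loss} on an interval $J=[s,u]$ and its \textit{defect indicator} are
\[
\ell_a(J)=\frac{|J|}{r}-S_{j_{a-1}}*\dots*S_{j_a}(s,u)\geq0~,\qquad d_a=|\sigma_{j_a}-\sigma_{j_{a-1}}|~.
\]

\begin{lemma}\label{lem:loss}
(a) If the consecutive intervals $J_1,\dots,J_n$ partition $[0,t]$ and $a_1<\dots<a_n$, then $\sum_b\ell_{a_b}(J_b)\leq t/r-D(t)$.

(b) $\int_Jd_a\leq2r\,\ell_a(J)$.

(c) $|S_{j_{a-1}}(s,v)-(v-s)/r|\leq3r\,\ell_a(J)$ for all $v\in J=[s,u]$.
\end{lemma}

{\sc Proof.}~For (a), concatenate the minimizing paths of the segments.

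Write $\ell=\ell_a(J)$ and $i=j_{a-1}$. Constant paths show that every link of the segment is active for at least $|J|/r-\ell$ time units. Hence each of the sets $\{i,\dots,i+r-1\}$ and $\{i+1,\dots,i+r\}$ is entirely inactive for at most $r\ell$ time units. When $d_a=1$, one of the two sets is entirely inactive. This proves (b).

Let $F(v)=S_i(s,v)-(v-s)/r$. Consider the path that uses link $i$ until $v$, and then the link among $i,\dots,i+r-1$ that is least served on $[v,u]$. It gives $F(v)\geq-\ell$. The symmetric path gives $S_{i+r}(v,u)\geq(u-v)/r-\ell$, and so $F(u)-F(v)\geq-(2r+1)\ell$ by (b). The service received by the links $i+1,\dots,i+r-1$ forces $F(u)\leq(r-1)\ell$. Thus $F(v)\leq3r\ell$.~\hfill$\Box$

\subsection{The Converse}
By Lemma~\ref{lem:loss}, a high throughput requires regular service with few defects. We show that a reversible protocol is unlikely to provide both on a short interval.

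\begin{theorem}({\sc Upper Bound - Reversible Protocols})\label{th:upper}
For every $p\in(0,1)$ there are $\eta,c>0$, depending only on $r$ and $p$, with the following property. If $0<\delta\leq\eta$, $t>0$, and a reversible protocol satisfies $\P\big(D(t)\geq(1-\delta)t/r\big)\geq p$, then $t\geq c\,T(k,\delta)$.
\end{theorem}

{\sc Proof.}~The value of $\eta$ is chosen at the end. Let
\[
m=\min\{K,\lfloor\eta/\delta\rfloor\}~,\qquad K'=m\lfloor K/m\rfloor\geq K/2~,\qquad w=t/K'~.
\]

\textit{Step 1: one regular interval.} Assign $J_a=[(a-1)w,aw]$ to segment $a\leq K'$. Group these segments into consecutive \textit{batches} of $m$, and let $I_a$ be the sum of the defect indicators in the batch containing $a$. Define
\[
Y_a=\frac1{\delta w}\sup_{v\in J_a}\left|\int_{(a-1)w}^v\Big(\sigma_{j_{a-1}}-\frac1r\Big)\right|+\frac1{m\delta w}\int_{J_a}I_a~.
\]
Suppose that $D(t)\geq(1-\delta)t/r$. By Lemma~\ref{lem:loss}(a) and (c), the suprema add up to at most $3\delta t$. Next fix $e\leq m$, and pair the $e$-th segment of each batch with the union of the intervals of that batch. By Lemma~\ref{lem:loss}(a) and (b), the corresponding defect times add up to at most $2\delta t$. Summing over $e$ gives $\sum_a\int_{J_a}I_a\leq2m\delta t$. Hence $\sum_aY_a\leq5K'$, and $\sum_ae^{-Y_a}\geq K'e^{-5}$ by convexity. Taking expectations, some $a$ satisfies $\E e^{-Y_a}\geq pe^{-5}$.

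Fix this $a$, and put $f=\sigma_{j_{a-1}}-1/r$, $I=I_a$ and $\kappa=1/(m\delta w)$. Let $\zeta$ be an independent exponential time with mean $w$. Since $\P(\zeta\leq w)\geq1/e$, stationarity gives
\begin{equation}\label{eq:regular}
\E\exp\left(-\frac1{\delta w}\Big|\int_0^\zeta f\Big|-\kappa\int_0^\zeta I\right)\geq pe^{-6}~.
\end{equation}

\textit{Step 2: a slowly changing version of $f$.} With $e$ running over the segments of the batch, let
\[
g=\frac1m\sum_e\max\{\sigma_{j_{e-1}},\sigma_{j_e}\}-\frac1r~.
\]
We have $|f|,|g|\leq1$ and $f^2\geq r^{-2}$, and $g=f$ whenever $I=0$. Switching off a link changes term $e$ only if $d_e=1$ and the link is the active end of segment $e$. Each link occurs in at most two terms. Therefore
\begin{equation}\label{eq:g}
fg\geq r^{-2}-2I~,\qquad\sum_i(\nabla_ig)^2\leq 2I/m^2~.
\end{equation}

\textit{Step 3: anti-concentration.} For real $\theta\neq0$ define
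\[
h(x)=\E\left[\exp\Big(\ii\theta\int_0^\zeta f-\kappa\int_0^\zeta I\Big)\,\Big|\,X(0)=x\right]~.
\]
Then $|h|\leq1$, and the Feynman--Kac formula gives
\begin{equation}\label{eq:res}
(w^{-1}-L+\kappa I-\ii\theta f)\,h=w^{-1}~.
\end{equation}
Take the inner product with $h$. Its real part yields
\begin{equation}\label{eq:energy}
\cE(h)\leq1/w~,\qquad\E\big[I|h|^2\big]\leq m\delta~.
\end{equation}
Now take the inner product of Eq.~(\ref{eq:res}) with $gh$. Its imaginary part yields
\[
|\theta|\,\E\big[fg|h|^2\big]\leq|\operatorname{Im}\langle Lh,gh\rangle|+1/w~.
\]
By reversibility, and because $g$ is real,
\[
-\operatorname{Im}\langle Lh,gh\rangle=\sum_{\{x,y\}}\pi(x)L(x,y)\,(g(x)-g(y))\operatorname{Im}\big[(h(x)-h(y))\overline{h(x)}\big]~,
\]
where each pair may be ordered either way. Only transitions that change a link contribute. Order each such pair so that $x\to y$ switches the link off. The Cauchy--Schwarz inequality, the bound on the switch-off rates, and Eqs.~(\ref{eq:g}) and~(\ref{eq:energy}) give
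\[
|\operatorname{Im}\langle Lh,gh\rangle|^2\leq\cE(h)\,\E\Big[|h|^2\sum_i(\nabla_ig)^2\Big]\leq\frac{2\delta}{mw}~.
\]
Write $\theta=z/(\delta w)$. The first inequality in Eq.~(\ref{eq:g}) now gives
\[
r^{-2}\|h\|^2\leq2m\delta+\frac{\sqrt{2\delta^3w/m}+\delta}{|z|}~.
\]

Suppose that $\delta^3w/m\leq\eta^2$. Since $\delta\leq m\delta\leq\eta$, we get $\|h\|\leq r\sqrt{3\eta}\,(1+|z|^{-1/2})$. Average over $z$ with the standard Cauchy law, whose characteristic function is $e^{-|\cdot|}$. The average of $\E h$ is the left-hand side of Eq.~(\ref{eq:regular}), and $|z|^{-1/2}$ is integrable. Hence $pe^{-6}\leq C\sqrt\eta$, with $C$ depending only on $r$. Choose $\eta$ so small that this is false. Then $w>\eta^2m\delta^{-3}$, and $t=K'w\geq c\,T(k,\delta)$.~\hfill$\Box$

\section{A Matching Lower Bound for CSMA/CA}\label{sec:lower}
In this section $\phi$ denotes a real function of the state with $\E\phi^2=1$. We first reduce the convolution in Eq.~(\ref{eq:conv}) to an inequality for one link at a time. We then prove such inequalities for short and for long lines.

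\subsection{Convolving Correlated Impulse-Responses}
The next lemma combines the eigenvalue bound for Feynman--Kac semigroups (Wu~\cite{Wu}) with Dudley's chaining~\cite{Dudley}. Hypotheses of this kind were studied by Guillin \et~\cite{GLWY}.

\begin{lemma}\label{lem:chain}
Let $X$ be a stationary reversible finite-state Markov process, and let $\alpha,w>0$. Suppose that the functions $f_1,\dots,f_n$ satisfy $|\E[f_i\phi^2]|\leq\alpha(1+w\cE(\phi))^{2/3}$ for all $i$ and $\phi$. Then, with $\gamma$ ranging over the nondecreasing maps $[0,t]\to\{1,\dots,n\}$,
\[
\E\sup_\gamma\int_0^tf_{\gamma(s)}(X(s))\,ds\leq C\alpha\,(t+nw)~.
\]
\end{lemma}

{\sc Proof.}~For $j\geq0$, obtain $\gamma_j$ from $\gamma$ by rounding its $n-1$ switching times down to multiples of $2^{-j}t/n$. The number of possible $\gamma_j$ is at most $\binom{n(2^j+1)}{n}\leq e^{(j+2)n}$. Put
\[
Y_j=\int_0^t\big(f_{\gamma_j(s)}-f_{\gamma_{j-1}(s)}\big)(X(s))\,ds~,
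\]
where the second term is omitted for $j=0$. The integral along $\gamma$ equals $\sum_jY_j$. The path $\gamma_j$ determines $\gamma_{j-1}$, and the integrand of $Y_j$ vanishes outside a set of times of measure at most $2^{-j}t$.

Let $\Phi(x)=2\alpha(1+wx)^{2/3}$, $x_j=(j+2)2^jn/t$ and $\theta=1/\Phi'(x_j)$. Let $g$ be one of the $f_i$ or a difference of two of them. The operator $L+\theta g$ is self-adjoint. By concavity of $\Phi$, its largest eigenvalue is
\[
\max_\phi\big\{\theta\,\E[g\phi^2]-\cE(\phi)\big\}\leq\max_{x\geq0}\{\theta\Phi(x)-x\}=\theta\Phi(x_j)-x_j~,
\]
and the right-hand side is positive. For a fixed $\gamma_j$ we have $\E e^{\theta Y_j}=\langle1,U1\rangle$, where $U$ is a product of operators $e^{s(L+\theta g)}$ and contractions $e^{sL}$. Multiplying their norms gives
\[
\log\E e^{\theta Y_j}\leq2^{-j}t\,(\theta\Phi(x_j)-x_j)=\theta\,2^{-j}t\,\Phi(x_j)-(j+2)n~.
\]
Summing the exponential moments over $\gamma_j$ and using Jensen's inequality,
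\[
\E\max Y_j\leq2^{-j}t\,\Phi(x_j)\leq2^{-j/3}(j+2)^{2/3}\,t\,\Phi(n/t)~.
\]
Sum over $j$, and use $t\,\Phi(n/t)\leq2\alpha(t+nw)$.~\hfill$\Box$

\subsection{The Back-Off Rates and a Random Tiling}
For $\delta\in(0,1)$ we use the fair rates of van de Ven \et~\cite{Ven}, in the form
\begin{equation}\label{eq:rates}
\nu_i=(1-\delta)\,\delta^{-n_i}~,
\end{equation}
where $n_i$ is the number of sets of $r$ consecutive links in $\{1,\dots,k\}$ that contain $i$.

Tile $\Z$ by a stationary renewal process in which each tile is a \textit{hole} of length $1$ with probability $\delta$, and a \textit{rod} of length $r$ otherwise. A tile starts at a given site with probability $\beta=1/(\delta+r(1-\delta))$. Given this event, all tiles on both sides are independent. Let $\sigma_x=1$ if a rod starts at $x$.

A site $x$ is a hole exactly when $\sigma_{x-r+1}=\dots=\sigma_x=0$. Prescribing a feasible $(\sigma_1,\dots,\sigma_k)$ therefore prescribes one contiguous string of tiles, with $\sum_i\sigma_i$ rods and $k-r+1-\sum_in_i\sigma_i$ holes. Its probability is $\beta\delta^{k-r+1}\prod_i\nu_i^{\sigma_i}$. So the stationary law of CSMA/CA is a marginal of the tiling. We regard $\phi$ as a function of the tiling that depends only on $\sigma_1,\dots,\sigma_k$. Eq.~(\ref{eq:dir}) then holds with the sum over all of $\Z$, and the ends of the line need no separate treatment.

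\subsection{Short Lines}
\begin{lemma}\label{lem:short}
For $1\leq i\leq k$, we have $|\E[(\sigma_i-1/r)\phi^2]|\leq C\delta\,(1+k\delta^{-3}\cE(\phi))^{1/2}$.
\end{lemma}

{\sc Proof.}~Obtain $\sigma^y$ from $\sigma$ by moving all rods that start at sites $\geq y$ one step to the right, and let $\phi_y=\phi(\sigma^y)$. Then $\phi_{k+1}=\phi$, and $\phi_0$ is $\phi$ evaluated at the translate of the whole tiling.

The tilings $\sigma^y$ and $\sigma^{y+1}$ differ only if $\sigma_y=1$. In that case they arise by inserting a hole just before, respectively just after, the rod at $y$, and they coincide once this rod is removed. An insertion multiplies probabilities by $\delta$, so
\[
\|\phi_y-\phi_{y+1}\|^2\leq2\delta^{-1}\big(\E(\nabla_{y+1}\phi)^2+\E(\nabla_y\phi)^2\big)~.
\]
By the Cauchy--Schwarz inequality, $\|\phi_y-\phi\|\leq b:=2\sqrt{(k+1)\cE(\phi)/\delta}$ for $0\leq y\leq k$. Translation invariance gives, for every $x\in\Z$,
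\[
|\E[(\sigma_{x+1}-\sigma_x)\phi^2]|=|\E[\sigma_x(\phi_0^2-\phi^2)]|\leq2b~.
\]
Let $v_i$ indicate a hole at $i$. Inserting that hole gives
\[
\E[v_i\phi^2]=\delta\,\E\big[1_{\{\text{a tile starts at }i\}}\phi_i^2\big]\leq2\delta+2\delta b^2~.
\]
The left-hand side is also at most one, so it is at most $2\delta+2b$. Finally, $r\sigma_i-1=\sum_{x=i-r+1}^i(\sigma_i-\sigma_x)-v_i$. This gives the bound $C(\delta+b)$, as claimed.~\hfill$\Box$

\subsection{Long Lines}
For $k>1/\delta$ we need an estimate that does not depend on $k$. We obtain it by rearranging the tiles in a window around the link. This works only if the window holds a typical number of holes, and atypical windows are treated separately. In this subsection $\delta$ is smaller than a constant depending on $r$.

Let $R=\lceil\delta^{-5/4}\rceil$. For a link $i$, let $A$ be the first tile start $\geq i-R$, and let $B$ be the last tile start $\leq i+R$. The \textit{exterior} consists of $A$, $B$ and the tiles outside $[A,B)$. Given the exterior, the tiles inside form an independent sequence conditioned to fill $[A,B)$ exactly. Let $N$ be their number, and let $M$ be the number of holes among them. The typical event is
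\[
G_i=\{\delta R/(2r)\leq M\leq4\delta R\}~.
\]

We use the following known inequality. Consider a uniformly random arrangement of $n$ tiles with a given number of holes. For any function $\psi$ of the arrangement,
\begin{equation}\label{eq:ssep}
\Var\psi\leq\frac{n^2}4\,\cD(\psi)~,\qquad\cD(\psi):=\E\sum_{l<n}1_{\{\text{tile }l\text{ is a rod, tile }l+1\text{ is a hole}\}}(\psi^{l}-\psi)^2~,
\end{equation}
where $\psi^l$ is the value after swapping tiles $l$ and $l+1$. Indeed, the symmetric exclusion process on a path has the same spectral gap as the random walk, namely $2-2\cos(\pi/n)\geq4/n^2$ (Caputo \et~\cite{CLR}). Viewing diffusing rods as such a process is familiar from adsorption models~\cite{PB}, and the dyadic conditioning below is a standard device for particle systems~\cite{GJ}.

\begin{lemma}\label{lem:typical}
$|\E[(\sigma_i-1/r)1_{G_i}\phi^2]|\leq C\delta\,(1+\delta^{-4}\cE(\phi))^{2/3}$.
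\end{lemma}

{\sc Proof.}~Condition on the exterior and on a value of $M$ allowed by $G_i$. Primes refer to this conditional law, under which the $N$ tiles are uniformly arranged. We have $N\asymp\delta^{-5/4}$ and $M\asymp\delta^{-1/4}$. Let $\cD$ be the form in Eq.~(\ref{eq:ssep}) for $\phi$ under this law. A swap moves a rod from some site $u$ to $u+1$ and preserves probabilities. Passing through the tiling without this rod shows that
\begin{equation}\label{eq:compare}
\E[1_{G_i}\cD]\leq4\cE(\phi)~.
\end{equation}
Put $x=i-A$ and $y=B-i$, so that $|x-y|<r$ and $x+y=rN-(r-1)M$. Let $\rho=\max\{1/2,\cos(\pi/r)\}$. Expanding in $r$-th roots of unity gives, for all integers $q\geq0$ and $s$,
\begin{equation}\label{eq:bin}
\big|\P\big(\mathrm{Bin}(q,1/2)\equiv s\bmod r\big)-1/r\big|\leq\rho^q~.
\end{equation}

\textit{Step 1: $|\E'\sigma_i-1/r|\leq C\delta$.} Let $n=(N-M)/2$. Suppose that a rod starts at $i$ and that $j$ of the $M$ holes precede it. Then $j\equiv x\bmod r$. There are $n+e_j$ rods before it and $n-e_j-1$ after it, where $e_j=(x-y+M-2j)/(2r)$. Thus $\E'\sigma_i$ is the sum, over $0\leq j\leq M$ with $j\equiv x$, of
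\[
\frac{\binom{n+e_j+j}{j}\binom{n-e_j-1+M-j}{M-j}}{\binom{2n+M}{M}}
=\binom Mj2^{-M}\,\frac{\prod_{l=1}^j\big(1+\frac{l+e_j}n\big)\prod_{l=1}^{M-j}\big(1+\frac{l-1-e_j}n\big)}{\prod_{l=1}^M\big(1+\frac l{2n}\big)}~.
\]
Since $M^2/n$ is small, the last ratio equals
\[
1+\frac{2ze_j+z^2+z-M/4}{n}+O\Big(\frac{M^4}{n^2}\Big)~,\qquad z=j-M/2~.
\]
The numerator is $O(z^2+M)$, and $z^2$ has binomial mean $M/4$. By Eq.~(\ref{eq:bin}),
\[
|\E'\sigma_i-1/r|\leq\rho^M+CM/n+CM^4/n^2\leq C\delta~.
\]

\textit{Step 2: $|\Cov'(\sigma_i,\phi)|\leq C\delta^{-1}\sqrt{\cD}$.} Cut the arrangement after $n_0=\lfloor N/2\rfloor$ tiles, and let $H$ be the number of holes before the cut. The cut is at site $A+rn_0-(r-1)H$, which is within $rM$ of $i$. If the $M+1$ tiles on each side of the cut are all rods, then $\sigma_i-1/r$ equals
\[
\chi:=1_{\{H\equiv x\bmod r\}}-1/r~.
\]
This condition fails with probability at most $CM^2/N$. By Eq.~(\ref{eq:ssep}), replacing $\sigma_i$ by $\chi$ changes the covariance by at most $CM\sqrt{N\cD}\leq C\delta^{-7/8}\sqrt\cD$.

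For $0\leq m\leq n_0$, let $\mathcal F_m$ record the types of all tiles except the $m$ on each side of the cut. Let $\chi_m=\E'[\chi\mid\mathcal F_m]$, so that $\chi_0=\chi$. We claim that
\begin{equation}\label{eq:decay}
\E'\chi_m^2\leq Ce^{-c\delta m}~.
\end{equation}
This is trivial for $m<2M$, so let $m\geq2M$. Pair the $2m$ central positions by reflection in the cut, and let $Y$ count the pairs with exactly one hole. Given $\mathcal F_m$ and the number of holes in each pair, $H$ is a constant plus a $\mathrm{Bin}(Y,1/2)$ variable. By Eq.~(\ref{eq:bin}), $\E'\chi_m^2\leq\E'\rho^{2Y}$.

To bound the last expectation, condition on $H$. One side of the cut has at least $M/2$ holes; condition also on the arrangement of the other side. At least $m-M\geq m/2$ positions of the first side are paired with rods, and $Y$ is at least the number of holes in these positions. The holes are a sample without replacement from at most $N$ positions. Sampling with replacement can only increase the expectation of a convex function of this count (Hoeffding~\cite[Theorem~4]{Hoeffding}). Hence
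\[
\E'\rho^{2Y}\leq\Big(1-(1-\rho^2)\frac m{2N}\Big)^{M/2}\leq e^{-c\delta m}~,
\]
which proves Eq.~(\ref{eq:decay}).

For $m<l\leq n_0$, the difference $\chi_m-\chi_l$ is orthogonal to all $\mathcal F_l$-measurable functions, and its norm is at most that of $\chi_m$. Applying Eq.~(\ref{eq:ssep}) to the $2l$ central tiles gives
\[
|\E'[(\chi_m-\chi_l)\phi]|\leq Ce^{-c\delta m}\,l\sqrt\cD~.
\]
Likewise $|\Cov'(\chi_{n_0},\phi)|\leq Ce^{-c\delta n_0}N\sqrt\cD$. Summing along $m=0,1,2,4,\dots,n_0$ gives $|\Cov'(\chi,\phi)|\leq C\delta^{-1}\sqrt\cD$.

\textit{Step 3.} Expand $\phi^2$ around $\bar\phi=\E'\phi$. Steps 1 and 2 and Eq.~(\ref{eq:ssep}) give
\[
|\E'[(\sigma_i-1/r)\phi^2]|\leq C\big(\delta\bar\phi^2+\delta^{-1}|\bar\phi|\sqrt\cD+\delta^{-5/2}\cD\big)~.
\]
Average over $G_i$, use Eq.~(\ref{eq:compare}), and put $u=\delta^{-4}\cE(\phi)$. The quantity in the lemma is then at most $C(\delta+\delta\sqrt u+\delta^{3/2}u)$. It is also at most one, and $\min\{1,\delta^{3/2}u\}\leq\delta u^{2/3}$.~\hfill$\Box$

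For atypical windows a crude polynomial bound suffices. Its proof uses the left-to-right canonical paths of Berger \et~\cite{BKMP}.

\begin{lemma}\label{lem:atypical}
$\E[1_{G_i^c}\phi^2]\leq C\delta^{-r}e^{-c\delta^{-1/4}}+CR\,\delta^{-2r}\sum_{|x-i|\leq R}\E(\nabla_x\phi)^2$.
\end{lemma}

{\sc Proof.}~Now let primes refer to conditioning on the exterior only. An independent sequence of tiles fills $[A,B)$ exactly with probability at least $\delta^{r-1}$: once fewer than $r$ sites remain, it can finish with holes. When it does fill the interval, $M$ lies between the numbers of holes among its first $\lceil R/r\rceil$ and its first $2R$ tiles. The Chernoff bound gives $\P'(G_i^c)\leq2\delta^{1-r}e^{-c\delta R}$. Since
\[
\E'[1_{G_i^c}\phi^2]\leq2\P'(G_i^c)\,\E'\phi^2+2\Var'\phi~,
\]
it remains to bound the variance.

Relabel the possible rod starts $A,\dots,B-r$ as $1,\dots,n$, where $n\leq2R$. The conditional law is proportional to $\nu^{\sum_x\sigma_x}$ on feasible states, with $\nu=(1-\delta)\delta^{-r}\geq1$. Let $\sigma$ and $\tilde\sigma$ be independent samples. For $0\leq y\leq n+r$, let $\omega_y$ agree with $\tilde\sigma$ on sites $\leq y-r$, agree with $\sigma$ on sites $>y$, and vanish in between. Define $\tilde\omega_y$ with the roles exchanged. Both states are feasible.

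At most one rod of each sample is erased. The map $(\sigma,\tilde\sigma)\mapsto(\omega_y,\tilde\omega_y)$ is therefore at most $(r+1)^2$-to-one, and it lowers probabilities by a factor of at most $\nu^2$. So the law of $\omega_y$ is at most $(r+1)^2\nu^2$ times the conditional law. Moreover $\omega_0=\sigma$, $\omega_{n+r}=\tilde\sigma$, and
\[
\phi(\omega_{y-1})-\phi(\omega_y)=\nabla_y\phi(\omega_{y-1})-\nabla_{y-r}\phi(\omega_y)~,
\]
where terms with sites outside $1,\dots,n$ are omitted. Summing these $2n$ terms and using the Cauchy--Schwarz inequality,
\[
\Var'\phi=\tfrac12\E'(\phi(\sigma)-\phi(\tilde\sigma))^2\leq2n(r+1)^2\nu^2\sum_{x=1}^n\E'(\nabla_x\phi)^2~.
\]
Averaging over the exterior completes the proof.~\hfill$\Box$

\subsection{The End-to-End Bound}\label{sec:finish}
Let $Z(t)=\sup_{0\leq s\leq u\leq t}\{(u-s)/r-S(s,u)\}$ be the largest e2e loss within $[0,t]$. In particular, $0\leq t/r-D(t)\leq Z(t)$.

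\begin{theorem}({\sc Lower Bound - CSMA/CA})\label{th:lower}
There are $\delta_0,C>0$, depending only on $r$, such that for $0<\delta\leq\delta_0$, $k>r$ and $t>0$, CSMA/CA with the rates of Eq.~(\ref{eq:rates}) satisfies
\[
\E Z(t)\leq C\delta\,\big(t+T(k,\delta)\big)~.
\]
\end{theorem}

{\sc Proof.}~By Eq.~(\ref{eq:conv}), $Z(t)$ is the supremum in Lemma~\ref{lem:chain} for the $k+2$ functions $0,\,1/r-\sigma_1,\dots,1/r-\sigma_k,\,0$. If $k\leq1/\delta$, Lemma~\ref{lem:short} allows $\alpha=C\delta$ and $w=k\delta^{-3}$, and the claim follows.

Let $k>1/\delta$. Define functions of the state of the $k$ links by
\[
f_i=\E[(1/r-\sigma_i)1_{G_i}\mid\sigma_1,\dots,\sigma_k]~,\qquad h_i=\P(G_i^c\mid\sigma_1,\dots,\sigma_k)~.
\]
Then $1/r-\sigma_i\leq f_i+h_i$, so the suprema for the two families can be bounded separately. By Lemmas~\ref{lem:chain} and~\ref{lem:typical}, the $f_i$ contribute at most $C\delta(t+k\delta^{-4})$.

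For the $h_i$, divide the links into groups of $q=\lceil\delta^{-2r-4}\rceil$ consecutive links, the last group possibly being smaller. Let $\hat h_b\in[0,1]$ be the maximum of $h_i$ over group $b$. Sum Lemma~\ref{lem:atypical} over the group, noting that each site lies in at most $2R+1$ windows. For small $\delta$ this gives
\[
\E[\hat h_b\phi^2]\leq\delta+CR^2\delta^{-2r}\cE(\phi)\leq\delta+C\delta^{3/2}q\,\cE(\phi)~.
\]
The left-hand side is also at most one, so it is at most $C\delta(1+q\cE(\phi))^{2/3}$. A path through the links induces a path through the groups. If $k>q$, there are at most $2k/q$ groups, and Lemma~\ref{lem:chain} bounds the contribution by $C\delta(t+k)$. If $k\leq q$, there is one group, and the contribution is at most $t\,\E\hat h_1\leq\delta t$ (take $\phi=1$).~\hfill$\Box$

\medskip
{\sc Proof of Theorem~\ref{th:main}.}~The solution of $T(k,\delta)=t$ is $\delta_*=\min\{(k/t)^{1/4},(k^2/t)^{1/3}\}$. If $\delta_*\leq\delta_0$, Theorem~\ref{th:lower} and Markov's inequality give $\lambda_{\rm csma}\geq1/r-C\delta_*$. Otherwise the bound $\lambda_{\rm csma}\geq0$ suffices.

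Conversely, suppose that a reversible protocol achieves the rate $(1-\delta)/r$ for some $\delta>0$. Theorem~\ref{th:upper} with $p=1-\eps$ gives $\delta>\eta$ or $T(k,\delta_*)\geq c\,T(k,\delta)$. For $\delta\leq\delta_*$ we have $T(k,\delta)\geq(\delta_*/\delta)^3\,T(k,\delta_*)$. In every case $\delta\geq c\min\{1,\delta_*\}$. Since $\lambda_{\rm csma}\leq\lambda_{\rm rev}$, the theorem follows.~\hfill$\Box$

\section{The Price of Reversibility}\label{sec:price}
Part of the gap is unavoidable, because transmissions of random length do not end simultaneously. To isolate this part, give the links independent unit-rate Poisson clocks with respect to a common filtration. A protocol is \textit{non-preemptive} if $\sigma$ is an adapted, right-continuous step process and a link switches off only when its clock rings. Such a protocol may be centralized, may use the buffers and the whole past, and may start in any state. Let $\lambda_{\rm np}$ be the capacity of this class.

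The optimal order is attained by letting contending links take turns. This is the edge-reversal rule of Barbosa and Gafni~\cite{BG}, applied to bursts of a suitable length.

\begin{theorem}({\sc Capacity - Non-Preemptive Protocols})\label{th:np}
For all $k>r$ and $t>0$, we have $1/r-\lambda_{\rm np}(k,t)\asymp\min\{1,\sqrt{k/t}\}$.
\end{theorem}

{\sc Proof.}~For the upper bound on $\lambda_{\rm np}$, suppose that $G=\{D(t)\geq(1-\delta)t/r\}$ has probability at least $1-\eps$, where $0<\delta\leq1/(34r)$. Split $[0,t]$ into $K$ intervals $J_a$ of length $w=t/K$, and put $\ell_a=\ell_a(J_a)$. Let $H_a$ count the times in $J_a$ at which $\max\{\sigma_{j_{a-1}},\sigma_{j_a}\}$ drops to zero, and let $H=\sum_aH_a$.

Each drop is a ring of the clock of the active end of segment $a$, at a time when $d_a=1$ just before. The number of such rings has compensator $\sum_a\int_{J_a}d_a$, which is at most $2\delta t$ on $G$ by Lemma~\ref{lem:loss}. Stopping when the compensator exceeds $2\delta t$ gives $\E[H1_G]\leq2\delta t$.

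Within $J_a$, the maximum equals one on at most $H_a+1$ intervals. On such an interval $U$, link $j_{a-1}$ is active for at least $|U|-2r\ell_a$ and at most $|U|/r+6r\ell_a$ time units, by Lemma~\ref{lem:loss}(b) and (c). So $|U|\leq16r\ell_a$. The link is active for at least $w/r-\ell_a$ time units in $J_a$, whence $w/r\leq17r\ell_a(H_a+1)$. Take square roots and sum over $a$. On $G$ we have $\sum_a\ell_a\leq\delta t/r$, and the Cauchy--Schwarz inequality gives $K\leq17r\delta(H+K)$. Thus $H\geq K/(34r\delta)$ on $G$, and
\[
\delta^2\geq\frac{(1-\eps)K}{68\,rt}\geq c\,\frac kt~.
\]

For the lower bound, fix $b>0$. Link $i$ sends one burst for each positive label $n\equiv i\bmod r$. It starts burst $n$ as soon as it and all its contenders have finished their bursts with smaller labels. It stops at the first ring of its clock after $b$ time units. Contenders have different labels, so the protocol is feasible. The burst lengths are $b$ plus independent unit exponentials.

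The finishing time of a burst with label $n$ is the largest total length among at most $(2r)^n$ chains of at most $n$ bursts. With $C_0=2\log(4r/\eps)$, it exceeds $n(b+C_0)$ with probability at most $(2r)^n2^ne^{-C_0n/2}\leq\eps$. By induction on $i$ and $l\geq0$, link $i$ has forwarded at least $(l+1)b$ units when its burst $i+rl$ ends. Take the largest $l\geq0$ with $(k+rl)(b+C_0)\leq t$. With probability at least $1-\eps$,
\[
D(t)\geq\frac br\Big(\frac t{b+C_0}-k\Big)\geq\frac1r\Big(t-\frac{C_0t}b-kb\Big)~.
\]
The bound is trivial if no such $l$ exists. Choose $b=\sqrt{t/k}$.~\hfill$\Box$

For $k\leq t\leq k^5$, the gap of the best reversible protocol is thus of the order of the square root of the optimal gap. This is reminiscent of the quadratic speed-up of non-reversible samplers (Diaconis \et~\cite{DHN}).

\section{Application: Single-Hop vs. Multi-Hop, and End-to-End Delay}\label{sec:app}
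Ciucu \et~\cite{Source} proposed comparing routes by the time scale at which multi-hop transmission overtakes direct transmission. Suppose that the alternative to our line is a direct link of constant rate $\lambda=(1-\delta)/r$. We ask when the line can match it.

We also consider a source that feeds the line at the constant rate $\lambda$ from time zero. The total backlog is then $Q(t)=\sup_{0\leq s\leq t}\{\lambda(t-s)-S(s,t)\}$, and the oldest undelivered data has age $W(t)=Q(t)/\lambda$. A \textit{delay bound} is a number $d$ such that $\P(W(t)>d)\leq\eps$ for every $t$.

\begin{theorem}({\sc Time Scale and Delay})\label{th:app}
There are $\delta_1,c,C>0$, depending only on $r$ and $\eps$, such that the following hold for $0<\delta\leq\delta_1$ and $k>r$.

(a) CSMA/CA with suitable rates satisfies $\P(D(t)<\lambda t)\leq\eps$ for every $t\geq C\,T(k,\delta)$. No reversible protocol does so for any $0<t\leq c\,T(k,\delta)$.

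(b) With the same rates, CSMA/CA has the delay bound $Ck\delta^{-2}\min\{k,1/\delta\}$. No reversible protocol has the delay bound $ck\delta^{-2}\min\{k,1/\delta\}$.
\end{theorem}

{\sc Proof.}~Use Eq.~(\ref{eq:rates}) with the parameter $c'\delta$, and let $T'=T(k,c'\delta)\asymp T(k,\delta)$. For a small constant $c'$, Theorem~\ref{th:lower} gives $\E Z(t)\leq\eps\delta t/r$ for all $t\geq T'$. Part (a) follows from Markov's inequality and Theorem~\ref{th:upper}.

For (b), extend the MAC process to negative times. Let $Z_j$ be the largest e2e loss within $[t-jT',t-(j-1)T']$. This nonnegative sequence is stationary, with mean at most $\eps\delta T'/r$. By the maximal ergodic inequality, with probability at least $1-\eps$ we have $Z_1+\dots+Z_n\leq n\delta T'/r$ for all $n$. Splitting a path shows that $S(s,t)\geq S(s,u)+S(u,t)$ for $s\leq u\leq t$. On this event, therefore,
\[
S(s,t)\geq\lambda(t-s)-\delta T'/r\qquad\text{for all }s\leq t~.
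\]
Hence $Q(t)\leq\delta T'/r$, which gives the stated delay bound.

Conversely, apply Theorem~\ref{th:upper} with $2\delta$ and $p=1-\eps$, at a time $t$ equal to a small constant multiple of $T(k,2\delta)$. It gives $S(0,t)<(1-2\delta)t/r$ with probability greater than $\eps$. On this event $Q(t)>\delta t/r$, and so $W(t)>\delta t$.~\hfill$\Box$

On a line with $k\geq1/\delta$, the optimal delay per hop is thus of order $\delta^{-3}$, and the time needed to reach the rate $\lambda$ is of order $k\delta^{-4}$. By Theorem~\ref{th:np}, taking turns reduces this time to order $k\delta^{-2}$.

\section{Conclusions}\label{sec:concl}
We have determined, up to constant factors, how far the best fixed-rate CSMA/CA falls short of the scheduling capacity of an idealized line with spatial reuse, for every length and time horizon. The known fair back-off rates are order-optimal once their single parameter is matched to $k$ and $t$. No reversible protocol in our class improves the order of the gap, whereas a local rule that imposes an order on the transmissions does.

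The results have clear limits. We have not identified the leading constants or their dependence on the contention range. The CSMA/CA analysis assumes a stationary MAC process that ignores the buffers, so it does not cover queue-based rates or relays that stay silent when empty. For those protocols only the converse in Theorem~\ref{th:np} applies, and it would be interesting to know whether they attain it.

\end{document}
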